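# Online Edge DNN Inference Serving with a Competitive Ratio Linear in the Number of Applications and Polylogarithmic in the Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the joint configuration adaption, model selection and resource provisioning problem of Zhao et al. It has $I$ applications, $J$ models and $K$ configurations, with divisible requests and fixed model profiles. We give a randomized polynomial-time online algorithm whose competitive ratio against an oblivious adversary is $O(I\log J\log(IJK))$. It meets all capacity and latency constraints exactly, and its ratio is independent of prices, capacities, workloads and the time horizon. For every fixed $I\ge2$ and large $J=K$, this ratio is optimal for polynomial-time algorithms up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove an unconditional lower bound of $\Omega(I\log J\log K/\log^2(I\log JK))$ when $I\ge 2$ and both $J$ and $K$ exceed a fixed power of $I\log JK$.

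**Index Terms**—Edge intelligence, DNN inference serving, online optimization, randomized rounding, competitive analysis

## 1 Introduction

An edge server that runs DNN inference for several applications makes three decisions in each time slot: which input configurations to use, which models serve which requests, and how many instances of each model to run. Compression produces many variants of each network, so the models can far outnumber the applications. Launching an instance is costly, and future workloads and electricity prices are unknown.

Zhao et al. [1] formulated this task as an online mixed integer program $\mathsf P$ and proposed the algorithm EdgeAdaptor. Their main theorem states a competitive ratio $r_1r_2$, where

$$r_1=\ln(1+E_{\max}/\epsilon)+E_{\max}/\delta+1 .$$

Here $E_{\max}$ is the largest instance limit, $\epsilon$ is a tuning parameter, and $\delta$ is the smallest positive instance count in the algorithm's own fractional solution. The factor $r_2$ is at least the largest ratio of switching cost to operational cost. The product is therefore unbounded even for systems of fixed size. The stated guarantee can also fail when models are not interchangeable (Example 1).

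The main difficulty is rounding. Under an average latency constraint, a slow model may be useful only together with a fast one. Instance limits prevent us from simply scaling up a fractional solution. Any shortfall goes to the cloud, whose price may be arbitrarily high.

We exploit the fact that each application values a model through a price vector in $\mathbb R^3$. Over all workloads and time slots, an application can therefore rank the models in only polynomially many ways. It suffices for the rounding to keep enough instances in every prefix of every such ranking.

Our contributions are as follows.

- We give a randomized polynomial-time algorithm for $\mathsf P$ with ratio $O(I\log J\log(IJK))$ against an oblivious adversary (Theorem 3). There is no additive term and no resource augmentation.
- A deterministic variant costs $O(\log J)$ times the optimum plus the cost of always running one instance of each model (Corollary 1).
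- Suppose $I\ge2$ and $J,K\ge(I\log JK)^{C}$, for an absolute constant $C$. Then every randomized algorithm has ratio $\Omega(I\log J\log K/\log^2(I\log JK))$ (Theorem 4).
- For every fixed $I\ge2$ and large $J=K$, the best polynomial-time ratio is $\Theta(I\log^2J)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The implied constants do not depend on $I$ (Theorems 3 and 5).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

EdgeAdaptor [1] combines the regularization method of Buchbinder, Chen and Naor [2] with dependent rounding. The closest guarantees free of numerical parameters concern heterogeneous data centers with one job stream and $J$ server types. Albers and Quedenfeld obtain ratio $2J+1+\epsilon$ for time-dependent convex operating costs [3], and randomized ratio $\frac e{e-1}J$ in a model with constant operating costs [4].

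General methods are also linear in the number of variables. Examples are convex function chasing [5], which gives fractional solutions, and greedy covering with arbitrary monotone constraints [6]. Our ratio is asymptotically below $J$ whenever $I\log J\log(IJK)=o(J)$. For bounded $I$ and polynomially bounded $K$ it is $O(\log^2J)$. We claim no improvement over linear ratios when $I$ is comparable to $J$.

Polylogarithmic ratios are known for online set cover [7] and for covering integer programs [8]. They depend on the number of constraints, or on the number that contain a given variable. The covering constraints implicit in $\mathsf P$ range over a continuum as the workload varies. Bhore, Gupta and Kumar [9] exploit geometric structure in online hitting set, where purchases are permanent and have no shared capacity.

For online set cover with $m$ sets and $n$ elements, Feige and Korman [10] proved an $\Omega(\log m\log n)$ bound for polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Doron-Arad and Naor [11] proved an unconditional $\Omega(\sqrt m)$ bound, so the covering property alone cannot give a ratio polylogarithmic in $J$. Levin [12] proved an unconditional $\tilde\Omega(\log m\log n)$ bound. Section 6 uses Levin's inner instance and adapts the amplification schemes of [10] and [12]. The new step there is an embedding of unions of covering constraints into $\mathsf P$.

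Our algorithm also borrows several standard devices:

- the division of time into leases [13];
- multiplicative updates [14], [8], analyzed with an entropy-type potential as in [15];
- knapsack-cover truncation [16];
- the comparison of capacitated constraints through level sets, in the spirit of [17].

The certificate of Section 4.1 is inspired by the centerpoint theorem.

## 3 System Model and Problem Formulation

### 3.1 Overview of the Serving System

We use the model of [1], summarized in Table 1.

**Table 1. Main notation**

| Notation | Meaning |
|---|---|
| $i\in[I]$, $j\in[J]$, $k\in[K]$ | application, model, configuration |
| $A_i(t)$, $L_i$, $c_i$ | workload, average latency limit, unit cloud cost |
| $e_j$, $E_j$ | capacity of one instance, maximum number of instances |
| $a_{ijk}$, $d_{jk}$, $f_{jk}$ | accuracy loss, latency, resource use per request |
| $b_j(t)$, $s_j$, $\omega$ | operational cost, switching cost, accuracy weight |

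All data are nonnegative rationals, with $e_j,f_{jk},s_j>0$ and integers $E_j\ge1$. We assume $J\ge2$, adding a useless model if necessary. The values $A_i(t)$ and $b_j(t)$ are revealed at the start of slot $t$. The other data in the table are known in advance.

### 3.2 Cost Structure

Suppose $y_j$ instances of model $j$ are running. Let $x_{ijk}\ge0$ be the amount of application $i$'s requests served by model $j$ in configuration $k$. The *serving cost*, which comprises outsourcing and accuracy loss, is

$$F_t(y)=\min_{x\ge0}\ \sum_ic_i\Big(A_i(t)-\sum_{j,k}x_{ijk}\Big)+\omega\sum_{i,j,k}a_{ijk}x_{ijk}$$

subject to

$$\sum_{j,k}x_{ijk}\le A_i(t)\ \ \forall i,\qquad \sum_{i,k}f_{jk}x_{ijk}\le e_jy_j\ \ \forall j,\qquad \sum_{j,k}(L_i-d_{jk})x_{ijk}\ge0\ \ \forall i. \tag{1}$$

The *provisioning cost* of a schedule with $y(0)=0$ is

$$\mathrm{Prov}(y)=\sum_{t,j}\Big(b_j(t)y_j(t)+s_j[y_j(t)-y_j(t-1)]^+\Big).$$

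### 3.3 Problem Formulation

The problem is

$$\mathsf P:\qquad\min\ \sum_tF_t(y(t))+\mathrm{Prov}(y)\quad\text{subject to}\quad y_j(t)\in\{0,\dots,E_j\}.$$

Let $\mathrm{OPT}$ be its offline optimum. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input fixed in advance.

**Example 1.** Preserving total capacity during rounding does not control the serving cost. Take one slot with $I=K=1$ and $J=2$, and let $A_1,e_j,f_{j1},E_j,b_j,s_j$ all equal $1$. The latencies are $(1,3)$ with limit $2$, the weighted accuracy losses are $(10,0)$, and $c_1>12$. Then $\mathrm{OPT}\le9$.

The regularizer of [1] has partial derivatives in $[0,1]$ here, so its fractional solution is $(\frac12,\frac12)$. Dependent rounding returns $(0,1)$ with probability $\frac12$, and the latency constraint then sends all requests to the cloud. The expected cost is at least $c_1/2$, while $r_1r_2$ does not depend on $c_1$. Thus Theorem 4 of [1] needs an additional assumption. We do not use that theorem.

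## 4 Online Algorithm Design

We first define a certificate that bounds the serving cost of every suitably rounded solution. A deterministic fractional algorithm keeps this certificate small. A randomized procedure then rounds its output.

### 4.1 A Certificate for Rounded Solutions

For $\pi\in\mathbb R^3$, define

$$u_{ijk}=\frac{e_j}{f_{jk}}\big(1,\ L_i-d_{jk},\ -\omega a_{ijk}\big),\qquad w_{ij}(\pi)=\max\Big\{0,\ \max_k\langle\pi,u_{ijk}\rangle\Big\}.$$

Each $w_{ij}$ is nonnegative, positively homogeneous and subadditive. Let $\Pi$ be the set of tuples $\boldsymbol\pi=(\pi_i)_i$ with $\pi_i=(p_i,\gamma_i,1)$, $p_i\le c_i$ and $\gamma_i\ge0$. Put $w_j(\boldsymbol\pi)=\max_iw_{ij}(\pi_i)$.

Attach multipliers $c_i-p_i$ and $\gamma_i$ to the first and third families in (1). The Lagrangian is

$$\sum_iA_i(t)p_i-\sum_{i,j,k}x_{ijk}\big(p_i+\gamma_i(L_i-d_{jk})-\omega a_{ijk}\big).$$

Minimizing it under the capacity constraints and applying linear programming duality gives

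$$F_t(y)=\max_{\boldsymbol\pi\in\Pi}\Big\{\sum_iA_i(t)p_i-\sum_jy_jw_j(\boldsymbol\pi)\Big\}. \tag{2}$$

**Rankings.** Given $i$ and $\pi\in\mathbb R^3$, rank the models by nonincreasing $w_{ij}(\pi)$, breaking ties by index. Let $\mathcal S_i$ consist of all prefixes of all these rankings, including $\emptyset$, and let $\mathcal S=\bigcup_i\mathcal S_i$.

A ranking is determined by the signs of $\langle\pi,u-u'\rangle$ for $u,u'\in\{0\}\cup\{u_{ijk}\}_{j,k}$. It is therefore constant on each face of an arrangement of $O((JK)^2)$ planes through the origin of $\mathbb R^3$. There are $O((JK)^4)$ faces, and they can be enumerated in polynomial time. Hence $|\mathcal S|=O(IJ^5K^4)$. The family $\mathcal S$ does not depend on $t$. Set

$$\alpha=\big\lceil8\ln(2J^3|\mathcal S|)\big\rceil=O(\log(IJK)).$$

**Safe roundings.** Write $y(S)=\sum_{j\in S}y_j$. For $\tilde y\in\prod_j[0,E_j]$, let $N=\{j:\tilde y_j<1\}$. An integer vector $\bar y$ is a *safe rounding* of $\tilde y$ if $\lfloor\tilde y\rfloor\le\bar y\le\lceil\tilde y\rceil$ and

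$$\bar y(S\cap N)\ge\tfrac12\big(\tilde y(S\cap N)-\alpha\big)\qquad\forall S\in\mathcal S. \tag{3}$$

**The certificate.** Let $\mathcal C_i=\{C\in\mathcal S_i:\tilde y(C\cap N)\le\alpha+1\}$, and define

$$H_t(\tilde y)=\max\Big\{\sum_iA_i(t)p_i-\sum_j\lfloor\tilde y_j\rfloor w_j(\boldsymbol\pi)-\frac1{2I}\sum_i\sum_{C\in\mathcal C_i}\sum_{j\in N\setminus C}\tilde y_jw_{ij}(\pi_{iC})\Big\}. \tag{4}$$

The maximum is over $\boldsymbol\pi\in\Pi$ and vectors $\pi_{iC}\in\mathbb R^3$ with $\sum_{C\in\mathcal C_i}\pi_{iC}=\pi_i$. With auxiliary variables for the maxima that define $w_{ij}$ and $w_j$, this is a linear program of polynomial size. It is feasible, and its value is at most $\sum_ic_iA_i(t)$.

### 4.2 Fractional Algorithm

For each model $j$, divide time into *epochs*. Slot $t$ joins the current epoch if the sum of $b_j$ over that epoch, including $t$, is at most $s_j$. Otherwise, and at $t=1$, it opens a new epoch with *price* $\sigma_j=\max\{s_j,b_j(t)\}$. Launching one instance and running it throughout an epoch costs at most $2\sigma_j$.

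**Algorithm 1 (slot $t$).** Set $v_j=0$ for every model that opens an epoch, and keep the other $v_j$. Set $z=0$ and repeat the following steps.

1. Set $\tilde y_j=\min\{E_j,\lfloor Jv_j\rfloor/J\}$ and $U=\{j:\tilde y_j<E_j\}$. Solve (4) to obtain its value $H$ and an optimal $\boldsymbol\pi$. Write $w_j=w_j(\boldsymbol\pi)$.
2. If $H\le z$, output $\tilde y(t)=\tilde y$ and end the slot.
3. Set $R=\sum_iA_i(t)p_i-\sum_{j\notin U}E_jw_j$. For $j\in U$, set
$$\hat w_j=\min\{1,w_j/R\},\qquad g_j=\hat w_j\tilde y_j+2/J.$$
4. Set $\Delta=\min\{H-z,\ \min_{j\in U}\sigma_j(\tilde y_j+1/J)/g_j\}$.
5. Increase $z$ by $\Delta$. For each $j\in U$, increase $v_j$ by $\Delta g_j/\sigma_j$.
6. If $z=H$, output the vector $\tilde y$ computed in Step 1 as $\tilde y(t)$, and end the slot.

Whenever Step 3 is reached, (4) gives $R\ge H>z\ge0$, so the step is well defined.

### 4.3 Rounding Algorithm and Request Assignment

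Number the models so that $s_1\ge\dots\ge s_J$. Before the first slot, draw independent thresholds $\theta_j$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$.

**Algorithm 2 (slot $t$, with $\tilde y=\tilde y(t)$).**

1. Set $\xi_j=\lfloor\tilde y_j+\theta_j\rfloor$.
2. Call $\ell\in[J]$ *deficient* if some $S\in\mathcal S$ satisfies
$$\xi(S\cap N\cap[\ell])<\tfrac12\big(\tilde y(S\cap N\cap[\ell])-\alpha\big).$$
3. Set $\bar y_j(t)=\lceil\tilde y_j\rceil$ if some $\ell\le j$ is deficient. Otherwise set $\bar y_j(t)=\xi_j$.
4. Assign the requests by solving the linear program that defines $F_t(\bar y(t))$.

The repair of model $j$ in Step 3 depends only on models that are at least as expensive to launch. This makes its cost independent of the spread of the switching costs.

## 5 Performance Analysis

### 5.1 The Basic Idea

Let $Z$ be the sum of all increments $\Delta$ over all slots. We establish the chain

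$$\begin{aligned}
\mathbb E\Big[\sum_tF_t(\bar y(t))+\mathrm{Prov}(\bar y)\Big]&\le\sum_tH_t(\tilde y(t))+2\,\mathrm{Prov}(\tilde y)&&\text{(5a)}\\
&\le(12\alpha+29)\,I\,Z&&\text{(5b)}\\
&\le24(12\alpha+29)\,I\ln(5J)\,\mathrm{OPT}.&&\text{(5c)}
\end{aligned}$$

Section 5.2 proves (5b) and (5c), and Section 5.3 proves (5a). Algorithm 1 never sees the thresholds, so $\tilde y$ is a fixed sequence when we analyze the rounding.

### 5.2 Competitive Ratio of the Fractional Algorithm

The first lemma bounds the rate at which Algorithm 1 spends.

**Lemma 1.** *In every iteration that reaches Step 3,*

$$\sum_{j\in U}\lfloor\tilde y_j\rfloor w_j\le R\qquad\text{and}\qquad\sum_{j\in U}g_j\le(3\alpha+7)I.$$

*Proof.* Take the optimal solution of (4) and fix $i$. Replace each $\pi_{iC}$ by $\lambda_C\pi_{iC}$, where $\lambda\ge0$ and $\sum_C\lambda_C\pi_{iC}=\pi_i$. Application $i$'s part of the last sum in (4) becomes a linear function of $\lambda$ with nonnegative coefficients. There are three equality constraints, so this function has a minimizer with at most three nonzero coordinates.

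Thus, without changing $\boldsymbol\pi$, we may assume that at most three vectors $\pi_{iC}$ are nonzero for each $i$. Let $D$ be the union, over all $i$, of the corresponding sets $C\cap N$. Then $\tilde y(D)\le3I(\alpha+1)$. For $j\in N\setminus D$, subadditivity gives

$$w_j\le\sum_iw_{ij}(\pi_i)\le\sum_i\sum_{C\in\mathcal C_i:\,j\notin C}w_{ij}(\pi_{iC}).$$

Substituting into (4) yields

$$0<H\le R-\sum_{j\in U}\lfloor\tilde y_j\rfloor w_j-\frac1{2I}\sum_{j\in N\setminus D}\tilde y_jw_j .$$

This proves the first claim. We have $N\subseteq U$, and $\tilde y_j\le2\lfloor\tilde y_j\rfloor$ outside $N$. The same inequality therefore gives $\sum_{j\in U\setminus D}\tilde y_jw_j\le2IR$. Using $\hat w_j\le1$ on $D$, we obtain

$$\sum_{j\in U}g_j\le2I+3I(\alpha+1)+2\le(3\alpha+7)I.\qquad\square$$

Fix an optimal integer schedule $y^*$. For an epoch of model $j$, let $Y$ be the maximum of $y_j^*(t)$ over the epoch, and let $\sigma$ be its price. Sums over epochs below range over all models.

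**Lemma 2.** $\sum_{\rm epochs}\sigma Y\le3\,\mathrm{Prov}(y^*)$.

*Proof.* Split $y_j^*$ into the unit layers $\{t:y_j^*(t)\ge\ell\}$, and split each layer into maximal intervals. An interval contributes $s_j+B$ to $\mathrm{Prov}(y^*)$, where $B$ is the sum of $b_j$ over it. It suffices to show that the epochs it meets have total price at most $3(s_j+B)$.

Suppose it meets $n$ epochs. An epoch of price greater than $s_j$ is a single slot, so the prices total at most $ns_j+B$. For each of these epochs other than the first and last, the sum of $b_j$ over the epoch and the following slot exceeds $s_j$. These slots lie in the interval, and each is counted at most twice. Hence $(n-2)s_j\le2B$, and the prices total at most $2s_j+3B$. $\square$

**Theorem 1.** *Algorithm 1 satisfies*

$$\sum_tH_t(\tilde y(t))\le Z,\qquad\mathrm{Prov}(\tilde y)\le2(3\alpha+7)IZ,\qquad Z\le24\ln(5J)\,\mathrm{OPT}.$$

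*Proof.* Each slot ends with $z\ge H_t(\tilde y(t))$, which gives the first inequality.

Within an epoch, $\tilde y_j(t)$ is nondecreasing and at most the final value of $v_j$. The epoch thus contributes at most $2\sigma$ times that value to $\mathrm{Prov}(\tilde y)$. Summing over epochs gives

$$\mathrm{Prov}(\tilde y)\le2\sum_{\rm iterations}\Delta\sum_{j\in U}g_j,$$

and Lemma 1 gives the second inequality.

For the third, regard each epoch as having its own variable $v$, which is zero before the epoch and frozen after it. With $\ln^+=\max\{0,\ln\}$, define

$$\Phi=\sum_{\text{epochs with }Y\ge1}\sigma Y\ln^+\frac{5Y}{v+Y/J}.$$

This potential is nonnegative and never increases. By Lemma 2, it starts at no more than $3\ln(5J)\,\mathrm{Prov}(y^*)$.

Consider an update in slot $t$. Write $F^*=F_t(y^*(t))$, and let $Y_j$ refer to the current epoch of model $j$.

*Case 1: $R<4F^*$.* After the update, $z\le H\le R<4F^*$. All such increments in slot $t$ therefore sum to at most $4F^*$.

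*Case 2: $R\ge4F^*$.* By (2), $F^*\ge R-\sum_{j\in U}Y_jw_j$, so $\sum_{j\in U}Y_jw_j\ge3R/4$. If $j\in U$ and $v_j\ge2Y_j$, then $\lfloor\tilde y_j\rfloor\ge2Y_j$. By Lemma 1, these models contribute at most $R/2$ to the sum. Hence $G=\{j\in U:v_j<2Y_j\}$ satisfies $\sum_{j\in G}Y_jw_j\ge R/4$. Since $Y_j\ge1$ on $G$,

$$\sum_{j\in G}\min\{1,Y_j\hat w_j\}\ge\tfrac14. \tag{6}$$

For $j\in G$, Step 4 ensures that $v_j+Y_j/J$ at most doubles, so it remains at most $5Y_j$. Also $g_j\ge\hat w_jv_j+1/J$, because $v_j-\tilde y_j<1/J$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, the term of model $j$ in $\Phi$ drops by at least

$$\frac\Delta2\cdot\frac{Y_jg_j}{v_j+Y_j/J}\ \ge\ \frac\Delta2\cdot\frac{(Y_j\hat w_j)v_j+Y_j/J}{v_j+Y_j/J}\ \ge\ \frac\Delta2\min\{1,Y_j\hat w_j\}.$$

By (6), $\Phi$ drops by at least $\Delta/8$.

Adding the two cases gives

$$Z\le4\sum_tF_t(y^*(t))+24\ln(5J)\,\mathrm{Prov}(y^*)\le24\ln(5J)\,\mathrm{OPT}.\qquad\square$$

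### 5.3 Rounding Gap

**Lemma 3.** *Every safe rounding $\bar y$ of $\tilde y$ satisfies $F_t(\bar y)\le H_t(\tilde y)$.*

*Proof.* Let $\boldsymbol\pi$ attain the maximum in (2) for $\bar y$. In the ranking defined by $i$ and $\pi_i$, let $C_i$ be the shortest prefix with $\tilde y(C_i\cap N)\ge\alpha$. If there is none, let $C_i=[J]$. In both cases $C_i\in\mathcal C_i$.

Every prefix $S$ of this ranking satisfies

$$\bar y(S\cap N)\ge\tfrac12\,\tilde y\big((S\cap N)\setminus C_i\big).$$

Indeed, the right side is zero if $S\subseteq C_i$, and otherwise the inequality follows from (3). For each $\lambda\ge0$, the set $\{j:w_{ij}(\pi_i)>\lambda\}$ is a prefix. Integrating over $\lambda$ gives

$$\sum_{j\in N}\bar y_jw_{ij}(\pi_i)\ge\frac12\sum_{j\in N\setminus C_i}\tilde y_jw_{ij}(\pi_i).$$

Since $w_j(\boldsymbol\pi)\ge\frac1I\sum_iw_{ij}(\pi_i)$, we conclude that

$$\sum_j\bar y_jw_j(\boldsymbol\pi)\ge\sum_j\lfloor\tilde y_j\rfloor w_j(\boldsymbol\pi)+\frac1{2I}\sum_i\sum_{j\in N\setminus C_i}\tilde y_jw_{ij}(\pi_i).$$

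Take $\pi_{iC_i}=\pi_i$ and all other $\pi_{iC}=0$. This is a feasible solution of (4) with value at least $F_t(\bar y)$. $\square$

**Theorem 2.** *Algorithm 2 always outputs a safe rounding, and $\mathbb E[\mathrm{Prov}(\bar y)]\le2\,\mathrm{Prov}(\tilde y)$.*

*Proof.* Clearly $\lfloor\tilde y\rfloor\le\bar y\le\lceil\tilde y\rceil$. Let $\ell$ be the first deficient index, or $J+1$ if there is none. Inequality (3) holds when restricted to $[\ell-1]$, and $\bar y_j\ge\tilde y_j$ for $j\ge\ell$. Adding the two parts proves (3).

The vector $\xi$ has mean $\tilde y$, and each $\xi_j$ is a nondecreasing function of $\tilde y_j$ for fixed $\theta_j$. Therefore $\mathbb E[\mathrm{Prov}(\xi)]=\mathrm{Prov}(\tilde y)$. Put $\chi=\bar y-\xi\in\{0,1\}^J$. As $\mathrm{Prov}$ is subadditive, it remains to show that $\mathbb E[\mathrm{Prov}(\chi)]\le\mathrm{Prov}(\tilde y)$.

Fix a slot, an index $\ell$ and a set $S$. Then $\xi(S\cap N\cap[\ell])$ is a sum of independent Bernoulli variables. Let $\mu$ be its mean. Deficiency requires that $\mu>\alpha$ and that the sum is below $\mu/2$. By the Chernoff bound, this has probability at most $e^{-\alpha/8}$. A union bound gives

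$$\Pr[\chi_j(t)=1]\le J|\mathcal S|e^{-\alpha/8}\le\frac1{2J^2}. \tag{7}$$

*Operational cost.* If $\tilde y_j(t)=0$, then $\chi_j(t)=0$. Otherwise $\tilde y_j(t)\ge1/J$. In both cases $\mathbb E[\chi_j(t)]\le\tilde y_j(t)$.

*Switching cost.* The value $\chi_j(t)$ is a fixed function of the thresholds and of $\tilde y_1(t),\dots,\tilde y_j(t)$. It can rise only in a slot where $\tilde y_\ell$ changes for some $\ell\le j$. Such a change has size at least $1/J$, so

$$s_j\le s_\ell\le Js_\ell\,|\tilde y_\ell(t)-\tilde y_\ell(t-1)|.$$

Applying (7) and summing over $j$ and $t$, the expected switching cost of $\chi$ is at most

$$\frac12\sum_{t,\ell}s_\ell|\tilde y_\ell(t)-\tilde y_\ell(t-1)|\le\sum_{t,\ell}s_\ell[\tilde y_\ell(t)-\tilde y_\ell(t-1)]^+ .$$

The last inequality holds because $\tilde y$ is nonnegative and starts at zero. $\square$

### 5.4 The Overall Competitive Ratio

**Theorem 3.** *Algorithms 1 and 2 run in polynomial time and always produce a feasible solution of $\mathsf P$. Against an oblivious adversary, their competitive ratio is at most*

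$$24(12\alpha+29)\,I\ln(5J)=O\big(I\log J\log(IJK)\big).$$

*Proof.* We have $\bar y_j\le\lceil\tilde y_j\rceil\le E_j$, and the assignment satisfies (1) by construction. Lemma 3 and Theorem 2 give (5a). Theorem 1 gives (5b) and (5c).

In an iteration that does not end the slot, some $v_j$ with $j\in U$ grows by exactly $\tilde y_j+1/J$. Then $\tilde y_j+1/J$ doubles or $j$ leaves $U$. Each slot therefore has $O(J\log(JE_{\max}))$ iterations.

Each iteration solves one linear program of polynomial size. Steps 1–4 depend on $v$ only through the grid point $\tilde y$, so all increments, and their sums, have polynomial bit length. Algorithm 2 checks $J|\mathcal S|$ inequalities and solves one linear program. $\square$

The factor $I\alpha$ is needed only for models with less than one fractional instance. It disappears if one instance of each model is kept running, at cost $W=\sum_j\big(s_j+\sum_tb_j(t)\big)$.

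**Corollary 1.** *There is a deterministic polynomial-time online algorithm for $\mathsf P$ with cost at most $216\ln(5J)\,\mathrm{OPT}+W$.*

*Proof.* Start each epoch with $v_j=1$, and provision $\lfloor\tilde y(t)\rfloor$. Now $N=\emptyset$, so $H_t(\tilde y)=F_t(\lfloor\tilde y\rfloor)$ by (2). The first claim of Lemma 1 gives $\sum_{j\in U}g_j\le4$. The initial potential is no larger than before, so the bound on $Z$ still holds. Serving costs at most $Z$, the first instances cost $W$, and the further instances cost at most $8Z$. $\square$

## 6 Lower Bounds

The instances in this section use numerical parameters of widely different magnitudes, all of polynomial bit length.

### 6.1 Encoding Unions of Covering Constraints

Put $r=I-1\ge1$. In the *union game*, a ground set $[m]$ and base sets $B_1,\dots,B_K\subseteq[m]$ are known in advance. In each slot some elements may be permanently *retired*. Then a union $B_{k_1}\cup\dots\cup B_{k_r}$ that contains a live element is requested. The player must own a live element of this union, and each purchase costs $1$. Repetitions are allowed among the base sets and among the indices $k_i$.

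**Lemma 4.** *If $J\ge m+I$, the union game can be translated online, in polynomial time, into $\mathsf P$ with dimensions $I,J,K$ so that:*

1. *if a set $X$ of never-retired elements meets every request, then $\mathrm{OPT}\le|X|+1$;*
2. *every online algorithm for $\mathsf P$ yields a player whose cost never exceeds that of the algorithm.*

*Proof.* Let $M=4m$ and $\Lambda=2m$. The system is as follows.

- The applications are $0,1,\dots,r$, with $L_0=2$ and $L_i=1$ for $i\ge1$. Set $c_i=\Lambda M^K$ and $\omega=K\Lambda M^K$.
- The models are the elements of $[m]$, a shared helper $P_0$, private helpers $P_1,\dots,P_r$, and padding models. All $E_j=1$. We set $e_{P_0}=rM^K$ and $e_j=1$ otherwise.
- For $j\in[m]\cup\{P_0\}$, set $d_{jk}=1+1/k$ and $f_{jk}=M^k/k$. For other models, set $d_{jk}=0$ and $f_{jk}=1$.
- Set $a_{ijk}=0$ if $j=P_0$, or if $i\ge1$ and $j\in\{P_i\}\cup B_k$. Otherwise set $a_{ijk}=1$.
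- Helpers have $s_j=1/I$, and other models have $s_j=1$. Retired elements have $b_j(t)=\Lambda$, and all other operational costs are zero.

The request $(k_1,\dots,k_r)$ becomes the workload

$$A_i=1+k_i\quad(i\ge1),\qquad A_0=\frac1M\Big(e_{P_0}+1-\sum_{i\ge1}M^{k_i}\Big).$$

*A hit gives zero serving cost.* Run all helpers. Application $i\ge1$ sends one request to $P_i$ and $k_i$ requests to $P_0$ in configuration $k_i$, so its average latency is exactly $1$. Application $0$ uses configuration $1$ of $P_0$. The load on $P_0$ is then $e_{P_0}+1$.

If an element of some $B_{k_i}$ is running, move one unit of application $i$'s resource load from $P_0$ to that element, keeping the configuration. All requests are now served at zero cost. The helpers cost $1$ in total, which proves claim 1.

*A miss costs at least $m$.* In (2), choose $p_0=\Lambda M$ and $\gamma_0=0$. For $i\ge1$, choose $p_i=\Lambda M^{k_i}$ and $\gamma_i=(k_i-1)p_i$. Every triple with $a_{ijk}=1$ has $\langle\pi_i,u_{ijk}\rangle\le0$, because $p_i+\gamma_i\le\omega$.

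For $i\ge1$, a zero-loss configuration $k$ on $P_0$ or on an element has value per unit of capacity

$$\frac{p_i-\gamma_i/k}{M^k/k}=\Lambda(k-k_i+1)M^{k_i-k}.$$

This equals $\Lambda$ for $k=k_i$ and is at most $2\Lambda/M$ otherwise. For application $0$ on $P_0$, the value is $\Lambda kM^{1-k}\le\Lambda$. Hence $w_{P_0}\le\Lambda e_{P_0}$ and $w_{P_i}=k_ip_i$. Padding models have $w_j=0$, and elements outside the requested union have $w_j\le2\Lambda/M$. Also,

$$\sum_{i\ge0}A_ip_i=\sum_{i\ge1}k_ip_i+\Lambda(e_{P_0}+1).$$

If no element of the union is running, (2) therefore gives $F_t\ge\Lambda-2m\Lambda/M=m$.

The player buys each element when the algorithm first launches it. If the algorithm ever misses a request or runs a retired element, it pays at least $m$, and the player buys all remaining elements. This proves claim 2. $\square$

Lemma 4 shows that Theorem 3 requires randomization. Take $I=2$, $m=J-2$ and $B_1=[m]$. Against a deterministic algorithm, repeatedly request $B_1$ and retire one owned element, until a single live element remains. The player buys all $m$ elements, while $\mathrm{OPT}\le2$.

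### 6.2 An Unconditional Lower Bound

We use Levin's inner instance, stated in hitting-set form.

**Lemma 5** ([12, Lemma 3.1 and Section 3.1]). *For every integer $\ell\ge2$ and $q=512\ell^2$, there is a distribution over finite sequences of subsets of $[q]$ with the following properties. Each subset has size at most $\ell$. Every sequence has a hitting set of size at most $2\ell$. Every deterministic online hitting algorithm buys at least $\ell^2/4$ elements in expectation.*

The size bound is read off from Levin's construction. Each subset consists of the colors on the boundary of a binary subtree with fewer than $\ell$ vertices, and that boundary has at most $\ell$ vertices.

**Theorem 4.** *There is an absolute constant $C$ such that, if $I\ge2$ and $\min\{J,K\}\ge(I\log_2JK)^C$, every randomized online algorithm for $\mathsf P$ has competitive ratio*

$$\Omega\Big(\frac{I\log J\log K}{\log^2(I\log JK)}\Big).$$

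*Proof.* Let $Q=512(I\log_2JK)^2$, and choose $C$ so that the hypothesis implies $J,K\ge Q^{32}$. Put

$$h=\Big\lfloor\frac{\log J}{2\log Q}\Big\rfloor,\qquad\beta=\Big\lfloor\frac{\log K}{2\log Q}\Big\rfloor,\qquad\ell=r\beta\ge16,\qquad q=512\ell^2\le Q.$$

The ground set is $[q]^h$. Its size is $m\le\sqrt J$, so $m+I\le J$. The base sets are $\{x:x_\tau\in T\}$, for $\tau\in[h]$ and nonempty $T\subseteq[q]$ with $|T|\le\beta$. There are at most $hq^\beta\le h\sqrt K\le K$ of them.

In round $\tau=1,\dots,h$, draw an independent sequence from Lemma 5. For each of its subsets $T$, request $\{x:x_\tau\in T\}$. This is a union of $r$ base sets, since $|T|\le r\beta$. Let $X_\tau$ be a hitting set of the sequence with $|X_\tau|\le2\ell$. At the end of the round, retire all $x$ with $x_\tau\notin X_\tau$.

List each $X_\tau$ with $2\ell$ entries, repeating entries if necessary. Combining the entries in equal positions gives at most $2\ell$ vectors. They are never retired and they meet all requests. Hence $\mathrm{OPT}\le2\ell+1\le3\ell$.

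Condition on the player's random choices and on the earlier rounds. The $\tau$th coordinates of its live elements form an online hitting solution for round $\tau$. In expectation, at least $\ell^2/4-2\ell\ge\ell^2/8$ owned elements are therefore retired at the end of this round. No element is retired twice, so the expected cost is at least $h\ell^2/8$. By Lemma 4 and averaging, some input forces ratio at least $h\ell/24$. $\square$

### 6.3 A Tight Lower Bound for Polynomial Time

We use two known polynomial-time gap reductions from SAT.

**(VC)** For each fixed $r\ge3$, a formula maps to an $r$-uniform hypergraph on a vertex set $V$ and an integer $\kappa_1\ge1$. Its minimum vertex cover has size at most $\kappa_1$ if the formula is satisfiable, and at least $r\kappa_1/2$ otherwise. This follows from the $(r-1-\epsilon)$ gap of [18]. For $r\le2$, a single edge with $\kappa_1=1$ has the same property.

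**(SC)** For an absolute rational constant $c_0>0$, a formula maps to a coverable set system with at most $n$ sets and at most $n$ points, and an integer $\kappa_2\ge1$. Here $n$ is at least the length of the formula and polynomial in it. The minimum cover has size at most $\kappa_2$ if the formula is satisfiable, and at least $c_0\kappa_2\lceil\log_2n\rceil$ otherwise [19], [20].

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every fixed $I\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time online algorithm is $cI\log_2^2J$-competitive on all instances with $I$ applications and sufficiently large $J=K$.*

*Proof.* Given a formula, apply (VC) with $r=I-1$. Apply (SC) to a padded copy of the formula, so that $n\ge\max\{|V|,I,3\}$. Let $h=\lceil\log_2n\rceil$.

The elements of the game are triples $(v,S,\zeta)$, where $v\in V$, $S$ is a set of the set system, and $\zeta\in\{0,1\}^h$. For each vertex $v$ and point $p$, define the base set

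$$B(v,p)=\{(v,S,\zeta):p\in S\}.$$

There are at most $2n^3$ elements and $n^2$ base sets. Lemma 4 thus applies with $J=K=3n^3$, and $\log_2J\le4h$.

Draw $\zeta^*$ uniformly from $\{0,1\}^h$. In round $\tau=1,\dots,h$, request $\bigcup_{i=1}^rB(v_i,p_i)$ for every hyperedge $\{v_1,\dots,v_r\}$ and every tuple of points $(p_1,\dots,p_r)$. Then retire the elements with $\zeta_\tau\ne\zeta^*_\tau$. The input has polynomial length because $r$ is fixed. Put $\Gamma=\lceil c_0r\kappa_1\kappa_2h/2\rceil$.

*Unsatisfiable formulas.* At the end of a round, before retirement, call $v$ *complete* if the sets in its live owned triples cover all points. Every hyperedge has a complete vertex. Otherwise, choosing an uncovered point for each of its vertices would give a missed request. The player therefore owns at least $\Gamma$ live elements.

Select $\Gamma$ of them before $\zeta^*_\tau$ is revealed. Each is retired in this round with probability $\frac12$. Summed over the rounds, the number of selected elements retired in this way lies in $[0,h\Gamma]$ and has mean $h\Gamma/2$. These elements are distinct purchases. The algorithm thus pays at least $h\Gamma/4$ with probability at least $\frac13$.

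*Satisfiable formulas.* The product of a minimum vertex cover, a minimum set cover and $\{\zeta^*\}$ meets all requests and is never retired. Hence $\mathrm{OPT}\le2\kappa_1\kappa_2$. By Markov's inequality, a $\rho$-competitive algorithm pays at least $h\Gamma/4$ with probability at most

$$\frac{8\rho\kappa_1\kappa_2}{h\Gamma}\le\frac{16\rho}{c_0rh^2}.$$

For $\rho=cI\log_2^2J\le32crh^2$ and $c=c_0/3072$, this is at most $\frac16$.

Repeated simulation distinguishes the two cases, which places SAT in BPP. $\square$

## 7 Conclusion

The edge inference serving problem of Zhao et al. admits a randomized polynomial-time algorithm with ratio $O(I\log J\log(IJK))$ against an oblivious adversary, whatever its numerical parameters. The proof rests on the three-dimensional prices through which each application values the models. For fixed $I\ge2$ and large $J=K$, the ratio is optimal for polynomial time up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our randomized lower bounds require many models and configurations. They do not determine the best ratio when $K$ is bounded or when $I$ is comparable to $J$.
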